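# How to find a clique hidden by an adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary looks at a random graph $G(n,\frac12)$, picks $k\ge\varepsilon\sqrt n$ vertices, and turns them into a clique. Feige and Grinberg proved that a maximum clique of the resulting graph can almost surely be found in time $n^{O(\log(1/\varepsilon))}$. Their proof rests on a delicate estimate of the Lovász theta function. We give a short elementary proof of the full theorem. Randomness is used once, to bound the norms of the principal submatrices of a random sign matrix. The rest of the argument is deterministic and needs only a rough estimate of one eigenvector. We also give a short proof of their hardness theorem for independent sets planted in sparse random graphs.

## 1 Introduction

Analyses of planted clique algorithms usually assume that the location of the clique is independent of the random graph. Feige and Grinberg [FG20] showed that for cliques of size $\varepsilon\sqrt n$ this assumption can be dropped. We give a simpler proof of their theorem. It isolates one property of the random graph that defeats every choice of location, so no probabilistic estimate has to mention the adversary.

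### 1.1 The random planted clique model

In the random graph $G(n,p)$, each pair of the $n$ vertices is an edge independently with probability $p$. The classical planted clique problem [Jer92, Kuc95] asks us to recover a uniformly random set of $k$ vertices that has been made into a clique in $G(n,\frac12)$.

Degrees suffice when $k$ is a large multiple of $\sqrt{n\log n}$ [Kuc95]. Alon, Krivelevich and Sudakov [AKS98] reached $k=10\sqrt n$ using an eigenvector. They then reached $k=\varepsilon\sqrt n$ by guessing a few clique vertices and passing to their common neighborhood. Feige and Krauthgamer [FK00] showed that the theta function also works at this scale.

### 1.2 The adversarial planted clique model

The model $AG(n,p,k)$ of [FG20] has two stages. First a host graph $G'\sim G(n,p)$ is drawn on a vertex set $V$. Then an adversary, who sees $G'$ and has unlimited computing power, chooses a set $K$ of $k$ vertices. The input graph $G$ is $G'$ with all edges inside $K$ added. In the model $A\bar G(n,p,k)$, the edges inside $K$ are deleted instead.

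The planted clique need not be maximum, since the adversary can place it in the common neighborhood of some other vertices [FG20, Example 1]. The task is to find a maximum clique of $G$.

### 1.3 Our results

Our main result is a new proof of the following statement, which contains Theorem 1.1 of [FG20]. *Almost surely* means with probability $1-o(1)$ as $n\to\infty$.

**Theorem 1.1.** *Fix $0<\varepsilon\le\frac12$. There is a deterministic algorithm with running time $n^{O(\log(1/\varepsilon))}$ for which the following holds almost surely over $G'\sim G(n,\frac12)$. For every set $K$ of $k\ge\varepsilon\sqrt n$ vertices, the algorithm finds a maximum clique of the graph $G$ obtained from $G'$ by making $K$ a clique.*

The algorithm does not need to know $k$. Larger values of $\varepsilon$ are covered, in polynomial time, by the case $\varepsilon=\frac12$.

By a separate argument we also reprove the hardness result, Theorem 1.3 of [FG20].

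**Theorem 1.2.** *Fix $\beta,\gamma,\delta\in(0,1)$, and let $p=n^{\delta-1}$ and $6n^{1-\delta}\ln n\le k\le\beta n$. Suppose that against every adversary, some fixed polynomial time algorithm finds an independent set of size $k$ in $G\sim A\bar G(n,p,k)$ with probability at least $\gamma$. Then $\mathrm{NP}=\mathrm{RP}$.*

### 1.4 Related work

The only earlier proof of Theorem 1.1 that we know is the one in [FG20]. Its core is the bound $\vartheta(\bar G)\le k+O(\log n)$ for $k\ge10\sqrt n$. To prove it, they enlarge the clique, construct a dual matrix, and split that matrix into three parts. Two parts are bounded using sharp norm estimates and eigenvalue concentration for random matrices. The third needs a uniform bound on squared degree deviations, obtained from a dyadic decomposition and Bernstein's inequality. Small $\varepsilon$ then requires a further union bound over the whole analysis. Our proof needs none of these steps, because it tolerates a spectral error that is a constant fraction of $k$.

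Our ingredients have clear precedents:

- Computing an eigenvector and then counting neighbors is the method of [AKS98], as is the guessing step. The view of the signed adjacency matrix as rank one plus noise is standard (see, e.g., [DM15]).
- Trapping a maximum clique in a set with $O(\log n)$ extra vertices, and removing those by branching, is the final part of the algorithm of [FG20].
- Our norm bound is proved by the textbook net argument [Ver18, Chapter 4]. Błasiok, Buhai, Kothari and Steurer [BBKS24] use submatrix norms to count highly correlated vertices in a different semirandom model, and Corollary 2.1 is an argument of that kind.

What we add is the observation that one norm bound justifies all these steps, for all plantings at once.

David and Feige [DF16] studied spectral algorithms and hardness for adversarially planted 3-colorings, and the hardness proof of [FG20] follows their method. Kunisky and Mao [KM26] give faster algorithms for cliques of size $\varepsilon\sqrt n$, including cliques at an arbitrary location that is fixed before the graph is drawn.

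## 2 The proofs

This section proves both theorems. Each proof uses one probabilistic lemma, which is proved in the appendix. Throughout, $n$ is sufficiently large in terms of the fixed parameters.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_1$ for the largest eigenvalue, $B_U$ for the principal submatrix of $B$ indexed by $U$, and $\mathbf 1_X$ for the indicator vector of $X$.

### 2.1 Finding cliques using an eigenvector

When $K$ is random, an eigenvector approximates $K$, and a neighbor count then identifies $K$ exactly [AKS98]. An adversary can make additional vertices pass this count. We show that the approximation survives and that only $O(\log n)$ additional vertices pass.

In this subsection every vertex counts as adjacent to itself. Let $N(v)$ be the neighborhood of $v$ in $G$, and let $N(S)=\bigcap_{v\in S}N(v)$, with $N(\emptyset)=V$. Let $R$ and $A$ be the signed adjacency matrices of $G'$ and $G$ respectively, with entry $+1$ for adjacent pairs and $-1$ for the others.

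**Lemma 2.1.** *Almost surely, every nonempty $U\subseteq V$ satisfies*
$$\|R_U\|^2\le 100\,|U|\ln\frac{en}{|U|}.\tag{1}$$

The proof is in Appendix A. From now on, $G'$ is any graph satisfying (1), and $K$ is any set of $k\ge\varepsilon\sqrt n$ vertices.

Call a pair $X,Y$ of disjoint nonempty vertex sets *dense* if at least $\frac58|X||Y|$ edges of $G'$ join them. Put $L=\lceil3200\ln(en)\rceil$, and note that $L=o(k)$.

**Corollary 2.1.** *Every dense pair has a side with at most $L$ vertices.*

*Proof.* Let $X,Y$ be dense, with $|X|\le|Y|$. Then
$$\tfrac14|X||Y|\le\mathbf 1_X^{T}R\,\mathbf 1_Y\le\|R_{X\cup Y}\|\sqrt{|X||Y|}.$$
Squaring and using (1) gives $|X||Y|\le16\cdot100\cdot2|Y|\ln(en)$, so $|X|\le L$. ∎

**The algorithm.** Let $s=O(\log(1/\varepsilon))$ be the least integer with $(5/8)^s\le10^{-14}\varepsilon^4$. For every clique $S$ of $G$ with $0\le|S|\le s$, do the following.

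1. Let $U=N(S)$. Compute a unit vector $x\in\mathbb R^U$ with $x^TA_Ux\ge\lambda_1(A_U)-1$.
2. Give each $u\in U$ weight $x_u^2$, and all other vertices weight $0$. Let $F$ be the set of all $v\in V$ for which $N(v)$ has weight at least $\frac34$.
3. Search recursively, starting from $F$. If the current set is a clique, record it. Otherwise, if fewer than $L$ vertices have been deleted, pick two nonadjacent vertices in the set and try deleting each of them in turn.

Output the largest recorded clique.

The vector in step 1 is an approximate top eigenvector, which can be computed in deterministic polynomial time. Step 3 has at most $2^L=n^{O(1)}$ branches. Hence the total time is $n^{s+O(1)}$.

We first show that for some guess $S$, the noise is small compared with $k$.

**Lemma 2.2.** *There is a set $S\subseteq K$ with $|S|\le s$ such that $U=N(S)$ contains $K$ and satisfies $\|R_U\|\le k/200$.*

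*Proof.* Every $S\subseteq K$ has $K\subseteq N(S)$. Start from $S=\emptyset$, and write $T=N(S)\setminus K$. If $|T|>k$, then the pair $K,T$ is not dense, by Corollary 2.1. The graphs $G$ and $G'$ agree between $K$ and $T$, so some $v\in K$ has fewer than $\frac58|T|$ neighbors in $T$. Add $v$ to $S$ and repeat. After at most $s$ rounds, $|T|\le\max\{k,(5/8)^sn\}$. Since $k\ge\varepsilon\sqrt n$,
$$n|U|\le2nk+10^{-14}\varepsilon^4n^2\le(10^{-14}+o(1))\,k^4.$$
Now (1) and the inequality $\ln(ez)\le2\sqrt z$ give
$$\|R_U\|^2\le200\sqrt{n|U|}\le(2\cdot10^{-5}+o(1))\,k^2\le(k/200)^2.\qquad∎$$

Fix this $S$, and let $U$, $x$ and $F$ be as computed by the algorithm. The next lemma says that the weights are close to uniform on $K$.

**Lemma 2.3.** *The weight of every set $Z\subseteq V$ is within $\frac18$ of $|Z\cap K|/k$.*

*Proof.* Let $y=\mathbf 1_K/\sqrt k\in\mathbb R^U$. Planting replaces the block $R_K$ by the all-ones block. Thus, with $R_K$ padded by zeros,
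$$A_U=k\,yy^T+R_U-R_K.$$
We have $\|R_K\|\le\|R_U\|\le k/200$ and $\lambda_1(A_U)\ge y^TA_Uy=k$. Therefore
$$k-1\le x^TA_Ux\le k\langle x,y\rangle^2+\frac{k}{100},$$
and so $1-\langle x,y\rangle^2\le\frac1{100}+\frac1k\le\frac1{64}$.

Both $(x_u^2)$ and $(y_u^2)$ are probability distributions, and the second is uniform on $K$. By Cauchy–Schwarz, their total variation distance is
$$\frac12\sum_{u\in U}|x_u^2-y_u^2|\le\frac12\|x-y\|\,\|x+y\|=\sqrt{1-\langle x,y\rangle^2}\le\frac18.\qquad∎$$

**Lemma 2.4.** *Every maximum clique $C$ of $G$ satisfies $C\subseteq F$ and $|F\setminus C|\le L$.*

*Proof.* The set $C\setminus K$ is a clique of $G'$. It has at most $2L+1$ vertices, since otherwise its two halves would contradict Corollary 2.1. As $|C|\ge k$, we get $|C\cap K|\ge k-2L-1\ge\frac78k$. By Lemma 2.3, $C$ has weight at least $\frac34$. Every $v\in C$ has $C\subseteq N(v)$, so $C\subseteq F$.

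Lemma 2.3 also shows that every vertex of $F$ has at least $\frac58k$ neighbors in $K$. Hence $F\setminus K$ is empty or forms a dense pair with $K$. Since $k>L$, Corollary 2.1 gives $|F\setminus K|\le L$. Thus $|F|\le k+L\le|C|+L$. ∎

*Proof of Theorem 1.1.* Let $C$ be a maximum clique, and consider step 3 for the guess $S$ fixed above. Of any two nonadjacent vertices, at least one lies outside $C$. So some branch deletes only vertices outside $C$. By Lemma 2.4, within $L$ deletions this branch reaches a clique containing $C$, which must be $C$ itself. Thus $C$ is recorded, and the output is a maximum clique. ∎

### 2.2 Proving NP-hardness by a direct reduction

The reduction of [FG20] subdivides a hard instance, inserts it into a random graph, and plants an independent set among its non-neighbors. A second moment argument for balanced graphs then shows that the insertion barely changes the distribution.

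We keep the subdivision and the planting. The change is that a sufficiently subdivided graph can be *found* in $G(n,p)$ by breadth-first search. Nothing is inserted, so there are no distributions to compare. As usual, we assume that $k(n)$ can be computed and $G(n,p)$ can be sampled in polynomial time. We write $\alpha$ for the independence number.

We reduce from the NP-complete question of whether $\alpha(H_0)\ge a_0$, where $H_0$ is a large graph and $1\le a_0\le|V(H_0)|$. Fix an even integer $\ell>2/\delta$. Form $H$ by replacing each edge of $H_0$ by a path with $\ell$ inner vertices.

Replacing an edge $uv$ by a path $u,u',v',v$ raises $\alpha$ by exactly one [Pol74]. Indeed, an independent set of the old graph can be extended by $u'$ or $v'$. Conversely, an independent set of the new graph becomes one of the old graph after deleting at most one of $u,u',v'$. So our question is equivalent to whether $\alpha(H)\ge a$, where $a=a_0+\frac\ell2|E(H_0)|$.

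Let $m=|V(H)|$, so that $a\le m$. Take $n=m^D$ for a fixed integer $D>2/\min\{\delta,1-\delta\}$, and put $b=\lceil n^{1-\delta/2}\rceil$. Then
$$m^2p=o(1),\qquad mb=o(n),\qquad bp\ge n^{\delta/2}.\tag{2}$$
Assign disjoint blocks of $V$ to the vertices of $H$: a single vertex for each vertex of $H_0$, and $b$ vertices for each inner vertex of a path. The union $W$ of the blocks has size $o(n)$. The reduction is as follows.

1. Draw $G'\sim G(n,p)$.
2. For each edge of $H_0$, use breadth-first search to find a path of $G'$ with one vertex in each of the corresponding $\ell+2$ blocks, in order. The search examines only pairs in consecutive blocks. Reject if there is no such path. Let $M$ consist of the singleton blocks and the vertices of the chosen paths. Reject if $M$ spans any edge outside these paths. Otherwise $G'[M]$ is a copy of $H$.
3. Let $I$ be the first $k-a$ vertices of $V\setminus W$ with no neighbor in $M$, and reject if there are too few. Delete the edges inside $I$ to obtain $G$.
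4. Run the assumed algorithm on $G$, within its time bound. Accept if and only if it returns an independent set with at least $a$ vertices in $M$.

**Lemma 2.5.** *Almost surely, steps 2 and 3 do not reject, and $\alpha(G-M)=k-a$.*

The proof is in Appendix B.

*Proof of Theorem 1.2.* If $\alpha(H)<a$, the reduction never accepts.

Suppose that $\alpha(H)\ge a$, and consider the following adversary. Given $G'$, it computes $M$ and $I$ as above, chooses an independent set $I_0$ of size $a$ in $G'[M]$, and plants $K=I_0\cup I$. If step 2 or 3 rejects, it plants an arbitrary set.

Every edge of $G'$ inside $I_0\cup I$ lies inside $I$. So whenever the reduction reaches step 4, its graph $G$ is exactly the graph produced by this adversary. By Lemma 2.5, with probability at least $\gamma-o(1)$ the algorithm returns an independent set of size $k$ with at most $k-a$ vertices outside $M$, and the reduction accepts. A constant number of repetitions gives an RP algorithm. ∎

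## 3 Additional remarks

The proof of Theorem 1.1 applies to every sufficiently large host graph satisfying (1), whether random or not. It also shows that the algorithm lists all maximum cliques.

We chose the constants to keep the proof short, and $L$ can be reduced considerably. By averaging, a dense pair with both sides of size at least $t$ contains one with both sides of size exactly $t$. By Hoeffding's inequality, $G(n,\frac12)$ contains such a pair with probability at most $n^{2t}e^{-t^2/32}$. Hence $L=\lceil65\ln n\rceil$ also works almost surely.

We do not reprove the bound on $\vartheta(\bar G)$ from [FG20], which is of independent interest because it certifies an upper bound on the clique number. We also do not treat their algorithmic results for $p\ne\frac12$.

## A Bounding the norms of submatrices

We use Hoeffding's inequality: independent uniform signs $\xi_i$ satisfy
$$\Pr\Big[\Big|\sum_i c_i\xi_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_i c_i^2}\Big).$$

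*Proof of Lemma 2.1.* Fix $U$ of size $m$, and put $h=m\ln(en/m)$. Then $h\ge m$. Also $h\ge\ln n$, since $h$ increases with $m$ on $[1,n]$. Let $B$ be $R_U$ with its diagonal set to zero.

Take a maximal set $\mathcal N$ of unit vectors in $\mathbb R^U$ with pairwise distances greater than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $|\mathcal N|\le9^m$. Every unit vector $x$ is within $\frac14$ of some $z\in\mathcal N$, and then
$$|x^TBx-z^TBz|=|(x-z)^TB(x+z)|\le\tfrac12\|B\|.$$
Since $B$ is symmetric, it follows that $\|B\|\le2\max_{z\in\mathcal N}|z^TBz|$.

For fixed $z$, the sum $z^TBz=\sum_{i<j}2z_iz_jR_{ij}$ has squared coefficients adding up to at most $2$. Hence $|z^TBz|\ge\sqrt{20h}$ with probability at most $2e^{-5h}$.

For each $m$, the number of pairs $(U,z)$ is at most $\binom nm9^m\le e^{3.2h}$, so the probability that any of them fails is at most $2e^{-1.8h}\le2n^{-1.8}$. Summing over $m$, with probability at least $1-2n^{-0.8}$ every $U$ satisfies
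$$\|R_U\|\le1+2\sqrt{20h}\le10\sqrt h.\qquad∎$$

## B Hardness

*Proof of Lemma 2.5.* We reveal the pairs of $G'$ in stages, using (2) throughout.

*The paths exist.* Fix an edge of $H_0$, with blocks $V_0,\dots,V_{\ell+1}$. Let $r_i$ be the number of vertices of $V_i$ reached by the search, so $r_0=1$. For $1\le i\le\ell$, given the earlier layers, $r_i$ is binomial with mean
$$\mu=b\big(1-(1-p)^{r_{i-1}}\big)\ge\tfrac b2\min\{pr_{i-1},1\}.$$
If $r_{i-1}\ge1$, the Chernoff bound gives $\Pr[r_i<\mu/2]\le e^{-\mu/8}\le e^{-bp/16}$. Outside these events, induction gives $r_i\ge\min\{(bp/4)^i,b/4\}$. As $\ell\delta/2>1$, we get $r_\ell\ge b/4$. The vertex of $V_{\ell+1}$ is then missed with probability at most $e^{-bp/4}$. Over all edges of $H_0$, the total failure probability is at most $m^2e^{-bp/16}=o(1)$.

*The copy is induced.* The searches examine no pair inside $M$ other than the path edges. So $M$ spans an additional edge with probability at most $m^2p=o(1)$.

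*There is room for $I$.* So far only pairs inside $W$ have been revealed. The expected number of vertices of $V\setminus W$ with a neighbor in $M$ is at most $nmp=o(n)$. By Markov's inequality, almost surely $(1-o(1))n\ge k$ vertices are available in step 3.

*The set $I$ is maximum in $G-M$.* This is the union bound used in [FG20, Appendix C]. Put $r=\lceil2p^{-1}\ln n\rceil+1$. The expected number of independent sets of size $r$ in $G'$ is at most $n^re^{-pr(r-1)/2}/r!\le1/r!$, so almost surely $\alpha(G')<r$. Also $|I|-r\ge3p^{-1}\ln n$, because $k\ge6p^{-1}\ln n$ and $a\le m=o(1/p)$.

Suppose that $J$ is independent in $G-M$ and $|J|>|I|$. Then $Q=J\setminus I$ is independent in $G'$, so its size $q$ satisfies $1\le q<r$. Since $|I\setminus J|<q$, we can extend $I\setminus J$ to a set $Y\subseteq I$ of size $q$. No edge joins $Q$ to $I\setminus Y$.

The choice of $M$ and $I$ depended only on pairs inside $W$ and pairs touching $M$. So the pairs between $I$ and $V\setminus(M\cup I)$ are still edges independently with probability $p$. The probability that such sets $Q$ and $Y$ exist is therefore at most
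$$\sum_{q=1}^{r}n^{2q}e^{-pq(|I|-r)}\le\sum_{q\ge1}n^{-q}=o(1).\qquad∎$$
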